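# A Logarithmic Overcurrent Law for Assignable Voltage Regulation by Grid-Forming Inverters on Unknown RL Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to an additive constant, the current rating that $N$ identical grid-forming inverters need for a network-independent guarantee of assignable voltage regulation. We use the balanced averaged model with LC filters, given voltage references, and unconstrained terminal voltages. The network is an arbitrary RL network with a minimum coupling inductance and bounded disturbances in its branches. The voltage errors must become assignably small whenever some currents of magnitude at most $J$, possibly chosen with foresight, could make them sufficiently small. If the hard current limit is below $(2+\lfloor\log_2N\rfloor)J$, every causal controller fails on a suitable low-loss feeder, even a centralized controller that knows the feeder. If the limit exceeds $(3+\log_2N)J$, one centralized switching controller succeeds on all these networks without knowing their topology or impedances. Each doubling of the number of inverters therefore costs, asymptotically, one more unit $J$ of rating per inverter. The exact threshold is $2J$ for one inverter and $3J$ for two. A decentralized saturated virtual resistance succeeds above $(N+1)J$, and above $(1+8\ln 4N)J$ when all branches have the same $R/L$ ratio.

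## I. Introduction

Power systems increasingly depend on inverter-based resources (IBRs) to establish their voltage. A grid-forming (GFM) inverter is expected to hold the voltage at its point of common coupling (PCC) near a reference, whatever the surrounding grid does. The grid then dictates the current, and the semiconductors tolerate little more than their rated current [2].

Many limiters address this conflict, including virtual impedances [3], safety filters based on control barrier functions (CBFs) [4], and constraint-aware reference generation [5]. Network stability conditions are available for particular limiters in phasor models [6], [7]. Optimal current-limited operating points have been characterized for one inverter [8], [9], and peak-minimizing frequency controllers with saturation have been synthesized for a given model [10]. These works concern particular controllers or steady states. They do not determine what an arbitrary controller can achieve against time-varying disturbances.

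Rathnayake and Geng [1] proposed a demanding specification. They treat the grid voltage as an arbitrary bounded signal and the line as unknown, and they drive the voltage error of one inverter into a set of assignable size. They also enforce a hard current limit with a CBF filter. Their regulation theorem, however, is proved without the filter, and their bound on the adaptive gains under the filter assumes that it eventually stays off. This leaves open when assignable regulation and a hard limit can hold together, for one inverter or for many.

A current-limited inverter cannot reject every bounded disturbance, so the specification must be conditional. We ask for assignable regulation whenever sufficiently accurate regulation is physically possible with currents of magnitude at most $J$. Let $\kappa_N$ be the infimum of the ratios $I_{\max}/J$ at which this can be promised uniformly over the RL networks of Section II. The main result is

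$$2+\lfloor\log_2N\rfloor\ \le\ \kappa_N\ \le\ \min\{N+1,\ 3+\log_2N\}. \tag{1}$$

In particular, no fixed overcurrent ratio suffices for every number of inverters. To our knowledge, neither this law nor its case $N=1$ has been established before. The paper makes three contributions.

*1) A lower bound for all causal controllers (Theorem 1):* Below the left side of (1), every controller suffers recurring voltage errors of any prescribed size on a suitable low-loss radial feeder. Communication and knowledge of the network do not prevent this.

*2) A matching controller without network knowledge (Theorem 2):* Above $3+\log_2N$, one centralized controller regulates every admissible network, with any topology, any number of interior buses, and unequal $R/L$ ratios.

*3) Decentralized guarantees (Theorem 3):* A saturated virtual resistance attains the exact threshold for $N\le2$. It attains the optimal order $\log N$ on networks with a common $R/L$ ratio. It also bounds the time-averaged error at any ratio above one.

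Several ideas come from other fields. Comparison with an offline policy that has fewer resources is due to Sleator and Tarjan [11]. Recursive halving underlies the logarithmic lower bounds for online assignment [12] and clock synchronization [13]. Switching through a dense family of controllers follows Mårtensson [14], and Lemma 1 uses the relaxation structure of RL circuits [15]. The auxiliary Lemma 4, which is not needed for (1), is a total-variation analogue of a maximal estimate of Norris, Peres, and Zhai [16]. Its proof uses entropy in the manner of [17], [18].

**Notation.** For $x\in\mathbb C^N$, $\|x\|:=\max_k|x_k|$. For a signal, $\|x\|_{\rm a}:=\limsup_{t\to\infty}\|x(t)\|$, and $o(1)$ denotes a signal that tends to zero. A transfer matrix $G$ is *stable* if it is real rational and proper, with all poles in the open left half-plane. Its zero-state response to $x$ is $Gx$. The norm $\|G\|_1$ is the largest row sum of the $L^1$ norms of its impulse responses, feedthrough included. This norm is submultiplicative, and $\|Gx\|_{\rm a}\le\|G\|_1\|x\|_{\rm a}$ for locally bounded $x$. We write $\mathbf 1_A$ for an indicator vector, $u_1,\dots,u_N$ for the unit vectors, and $u_0:=0$.

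Section II gives the model. Section III states the two bounds on the rating, and Section IV treats decentralized control. All proofs are in Section V, and Section VI concludes.

## II. Modeling of Networked IBRs

### A. Circuit Dynamics

Balanced three-phase signals are written as complex numbers in the stationary frame. Quantities are in per unit, and time is scaled by the base angular frequency. The terminal voltages, terminal currents, PCC voltages, and output currents form vectors $v_{\rm t},i_{\rm t},v_{\rm c},i_{\rm g}\in\mathbb C^N$, with

$$L_{\rm f}\dot i_{\rm t}=v_{\rm t}-v_{\rm c}-R_{\rm f}i_{\rm t},\qquad C_{\rm f}\dot v_{\rm c}=i_{\rm t}-i_{\rm g}. \tag{2}$$

As in [1], switching and DC-side dynamics are neglected and $v_{\rm t}$ is unconstrained. Any locally absolutely continuous $i_{\rm t}$ can therefore be imposed.

The network is a finite connected graph on the PCCs $1,\dots,N$, the neutral $0$, and any number of interior buses. Each branch consists of a positive resistance, a positive inductance, and a bounded measurable voltage source in series. The sources represent grid voltages and other disturbances.

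Consider the branch currents that satisfy Kirchhoff's law at the interior buses. Express them in a basis that is orthonormal for the inductance-weighted inner product. Their coordinates $\xi$ satisfy

$$\dot\xi=-R\xi+B^\top v_{\rm c}-d,\qquad i_{\rm g}=B\xi, \tag{3}$$

where $R=R^\top\succ0$, $B$ has full row rank, and $d\in L^\infty$ collects the sources. The admittance matrix is

$$Y(s):=B(sI+R)^{-1}B^\top .$$

For real $\omega\ge0$, $Y(\omega)$ is the Kron reduction of a resistor network. It is therefore a positive definite *grounded Laplacian* [19]:

$$y^\top Y(\omega)y=\sum_{0\le a<b\le N}c_{ab}(\omega)(y_a-y_b)^2,\qquad c_{ab}(\omega)\ge0,\quad y_0:=0. \tag{4}$$

**Assumption 1.** *For a fixed $L_0>0$, $(BB^\top)_{kk}\le1/L_0$ for every $k$.*

This holds, for example, if each PCC is attached through one coupling branch of inductance at least $L_0$. Networks satisfying Assumption 1 are called *admissible*. One inverter with one branch gives the circuit of [1].

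### B. Voltage Errors and Feasibility

The reference $v^{\rm r}$ is continuously differentiable. Both $v^{\rm r}$ and $\dot v^{\rm r}$ are bounded and available to the controller. A *scenario* is a pair $(d,v^{\rm r})$.

Let $\xi^0$ be any solution of (3) with $v_{\rm c}=v^{\rm r}$. The *demand* $D:=C_{\rm f}\dot v^{\rm r}+B\xi^0$ is the bounded terminal current that exact regulation would require. Load currents drawn at the PCCs would simply add to $D$. With $e:=v_{\rm c}-v^{\rm r}$ and $\chi:=\xi-\xi^0$,

$$C_{\rm f}\dot e=i_{\rm t}-D-w,\qquad \dot\chi=-R\chi+B^\top e,\qquad w=B\chi. \tag{5}$$

The sum $D+w=i_{\rm g}+C_{\rm f}\dot v^{\rm r}$ is available from measurements.

Without inputs, the energy $\frac12(C_{\rm f}e^{\mathsf H}e+\chi^{\mathsf H}\chi)$ has derivative $-\chi^{\mathsf H}R\chi$. Since $B^\top$ is injective, LaSalle's principle shows that (5) is exponentially stable. In particular, $(C_{\rm f}sI+Y)^{-1}$ is stable.

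**Definition 1** (*Feasibility*). *A scenario is $(J,\delta)$-feasible if, on some interval $[t_*,\infty)$, system (5) has a solution $(e^*,\chi^*)$ with a measurable terminal current $i^*$ such that $\|i^*(t)\|\le J$ and $\|e^*(t)\|\le\delta$. This solution is called a witness.*

A witness may depend on the whole scenario. Extending its signals by zero to earlier times, we have

$$D=i^*-C_{\rm f}\dot e^*-Ye^*+o(1). \tag{6}$$

**Definition 2** (*Overcurrent threshold*). *A safe controller is a deterministic nonanticipating rule that produces a locally absolutely continuous current with $\|i_{\rm t}(t)\|\le I_{\max}$ for all $t\ge0$, given $\|i_{\rm t}(0)\|<I_{\max}$.*

*Fix $J,C_{\rm f},L_0$. The threshold $\kappa_N$ is the infimum of the ratios $I_{\max}/J$ with the following property. For every $\varepsilon>0$ there are $\delta>0$ and a safe controller such that $\|e\|_{\rm a}\le\varepsilon$ for every admissible network, initial state, and $(J,\delta)$-feasible scenario.*

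The tolerance $\delta$ may be far smaller than $\varepsilon$, but it may not depend on the network.

## III. The Current Rating Required for Assignable Regulation

### A. A Necessary Rating

The obstruction is that inductor currents cannot change quickly while voltage errors remain small. A disturbance can raise the demand on a group of inverters, wait, and then shift demand toward the more heavily loaded half. If the lines inside that half have much smaller inductance, this step can be repeated before the earlier overload drains away.

**Theorem 1** (*Lower bound*). *Let $I_{\max}<(2+\lfloor\log_2N\rfloor)J$, and fix a reference with bounded second derivative. For all $\varepsilon,\delta>0$ there is an admissible radial network with a common $R/L$ ratio on which the following hold from every initial state.*

*(a) For every safe controller there is a $(J,\delta)$-feasible scenario with $\|e\|_{\rm a}\ge\varepsilon$. The controller may know the network, the full state, and the past of the disturbance.*

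*(b) Suppose that the safe controller observes the circuit only through $i_{\rm t}$, $v_{\rm c}$, and $i_{\rm g}$. Then there are a scenario with $\|D(t)\|\le J$ for all $t$, and measurement errors of size at most $\delta$ in $v_{\rm c}$ and $i_{\rm g}$, for which $\|e\|_{\rm a}\ge\varepsilon-\delta$.*

Section V-B contains the proof.

**Remark 1.** Part (b) involves no benchmark with foresight. Exact regulation never requires more than $J$ there, yet arbitrarily small sensor errors cause the same failure.

The networks in Theorem 1 have low losses and widely separated inductances. The theorem limits guarantees that are uniform over networks, and a particular grid may need less current. For one inverter with the limit of $1.2$ p.u. used in [1], it excludes a uniform guarantee for every $J>0.6$ p.u.

### B. A Sufficient Rating

Conversely, the inverters of any RL network can be grouped hierarchically by the speed at which they can exchange current. Suitable sharing weights then cost one unit of current per doubling of the group size. A deadzone switching rule removes the need to know the network.

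**Theorem 2** (*Upper bound*). *Let $I_{\max}>(3+\log_2N)J$. There are $K,\varepsilon_0>0$, depending only on $N,C_{\rm f},L_0,J,I_{\max}$, such that for each $\varepsilon\in(0,\varepsilon_0]$ there is one safe centralized controller with the following properties. It uses only the references and exact measurements of $i_{\rm t},v_{\rm c},i_{\rm g}$. For every admissible network, initial state, and $(J,\varepsilon/K)$-feasible scenario,*

$$\|e(t)\|\le\varepsilon\qquad\text{for all sufficiently large }t.$$

Section V-C contains the proof. The controller stores past measurements and searches over models. It serves to identify the threshold, and no bound on its settling time is claimed.

## IV. Decentralized Control with a Hard Current Limit

Fix $0<I_0<I_{\max}$. Let $\sigma(a):=\varsigma(|a|)a/|a|$ with $\sigma(0):=0$, where $\varsigma(x):=x$ for $x\le I_0$ and

$$\varsigma(x):=I_0+(I_{\max}-I_0)\tanh\frac{x-I_0}{I_{\max}-I_0}\qquad\text{for }x>I_0.$$

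The map $\sigma$ is a $C^2$ diffeomorphism from $\mathbb C$ onto the open disk of radius $I_{\max}$. Its real Jacobian $\sigma'$ is symmetric positive definite. With $a_k:=\sigma^{-1}(i_{{\rm t},k})$ and $r,K_{\rm CC}>0$, inverter $k$ applies

$$v_{{\rm t},k}=v_{{\rm c},k}+R_{\rm f}i_{{\rm t},k}-L_{\rm f}\,\sigma'(a_k)\Big[\frac1r\Big(\frac{i_{{\rm t},k}-i_{{\rm g},k}}{C_{\rm f}}-\dot v^{\rm r}_k\Big)+K_{\rm CC}\Big(a_k+\frac{e_k}r\Big)\Big]. \tag{7}$$

This implements the familiar saturated virtual resistance $i_{{\rm t},k}=\sigma(-e_k/r)$ using local signals only.

**Theorem 3** (*Decentralized guarantees*). *Apply (7) on an admissible network, with $\|i_{\rm t}(0)\|<I_{\max}$.*

*(a) In every scenario, the solution is unique, global, and bounded, and $\|i_{\rm t}(t)\|<I_{\max}$.*

*(b) Let $\kappa:=N+1$. If all branches have the same $R/L$ ratio, one may instead take $\kappa:=1+8\ln4N$. Suppose that $I_0>\kappa J$. There are $K,r_0>0$, independent of the network, such that for $r\le r_0$ and every $(J,r/K)$-feasible scenario,*

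$$\|i_{\rm t}\|_{\rm a}<I_0,\qquad \|e\|_{\rm a}<rI_0 .$$

*In particular, all limiters are inactive after a finite time.*

*(c) For any $I_0>J$ and $r>0$, every $(J,\delta)$-feasible scenario satisfies*

$$\limsup_{T\to\infty}\frac1{NT}\int_0^T\sum_k|e_k|\,dt\le\frac{(I_{\max}+J)\delta+rI_0^2/4}{I_0-J}.$$

Section V-D contains the proof. Theorems 1–3 give (1), and hence $\kappa_1=2$ and $\kappa_2=3$. Part (c) shows that the logarithmic cost comes from bounding the peak error, since the bound on the average does not depend on $N$.

**Remark 2.** Feasibility is required only after some time $t_*$, so Theorems 2 and 3 allow arbitrary bounded fault voltages before that time.

Their proofs use only the realized reference. They therefore also apply when the reference comes from the filtered droop laws of [1]. In that case, bounded terminal currents keep $v_{\rm c}$, $i_{\rm g}$, the power filters, $v^{\rm r}$, and $\dot v^{\rm r}$ bounded. Feasibility of the realized reference remains a hypothesis, and synchronization of the droop laws is not asserted.

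## V. Proofs

### A. Auxiliary Lemmas

In this subsection, $Y$ is admissible and $c$ denotes constants that depend only on $N,C_{\rm f},L_0$. Define

$$S_r:=(I+rY)^{-1},\qquad T_r:=(I+rC_{\rm f}sI+rY)^{-1}.$$

**Lemma 1** (*Resistive terminations*). *There is $\bar r\in(0,1]$, depending only on $N,C_{\rm f},L_0$, such that the following hold for $0<r\le\bar r$.*

*(i) $S_r$ and $T_r$ are stable, $\|S_r\|_1\le N+1$, and $\|T_r-S_r/(1+rC_{\rm f}s)\|_1\le cr^2$.*

*(ii) For $x,y\in\mathbb R^N$ and $\omega\ge0$,*

$$\Big\|\frac{s}{s+\omega}\,y^\top(I-S_r)\Big\|_1\le4N\sqrt{r\,y^\top Y(\omega)y},\qquad \Big\|\frac{\omega}{s+\omega}\,S_rx\Big\|_1\le4\sqrt{\frac{x^\top Y(\omega)^{-1}x}{r}}.$$

*(iii) If (6) holds, then $\|T_r(D-i^*)\|_{\rm a}\le c\|e^*\|_{\rm a}/r$.*

**Proof.** Diagonalizing the positive definite matrix $R+rB^\top B$ gives

$$I-S_r=rB(sI+R+rB^\top B)^{-1}B^\top=\sum_{j\ge1}E_j\frac{\nu_j}{s+\nu_j},\qquad E_j\succeq0,\quad\nu_j>0.$$

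Put $E_0:=S_r(0)\succ0$ and $\nu_0:=0$. Then $\sum_{j\ge0}E_j=I$ and $S_r=\sum_{j\ge0}E_j\,s/(s+\nu_j)$. The Cauchy–Schwarz inequality gives $\sum_j|(E_j)_{kl}|\le1$, so $\|S_r\|_1\le N+1$.

Likewise, $Y=\sum_jA_j/(s+\rho_j)$ with $A_j\succeq0$, $\rho_j>0$, and $\sum_jA_j=BB^\top$. Assumption 1 then gives $\|sY\|_1\le2N/L_0$. Direct multiplication shows that

$$T_r=(I-\Delta)^{-1}\frac{S_r}{1+rC_{\rm f}s},\qquad \Delta:=\frac{r^2C_{\rm f}\,S_r\,sY}{1+rC_{\rm f}s}.$$

Since $\|\Delta\|_1\le cr^2$, the Neumann series proves (i) for small $\bar r$.

For $\alpha\ge0$ and $\beta>0$,

$$\Big\|\frac{s}{s+\alpha}\cdot\frac{\beta}{s+\beta}\Big\|_1\le\min\Big\{2,\frac{2\beta}{\alpha}\Big\}\le\frac{4\beta}{\alpha+\beta}.$$

Entry $l$ of the first expression in (ii) therefore has norm at most

$$4\sum_{j\ge1}|y^\top E_ju_l|\frac{\nu_j}{\omega+\nu_j}\le4\sqrt{y^\top(I-S_r(\omega))y}.$$

For $\omega>0$, entry $k$ of the second has norm at most

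$$4\sum_{j\ge0}|u_k^\top E_jx|\frac{\omega}{\omega+\nu_j}\le4\sqrt{x^\top S_r(\omega)x},$$

and for $\omega=0$ it vanishes. Now (ii) follows from $I-S_r(\omega)\preceq rY(\omega)$ and $S_r(\omega)\preceq(rY(\omega))^{-1}$.

Finally, (6) and integration by parts give $T_r(D-i^*)=-(I-T_r)e^*/r+o(1)$. This proves (iii). ∎

A *merge sequence* starts from the singletons of $\{0,\dots,N\}$ and joins two clusters at each of $N$ steps.

**Lemma 2** (*Sharing weights*). *For every merge sequence there are $x_m,y_m\in\mathbb R^N$, $m=1,\dots,N$, with the following properties.*

*(i) The vector $x_m$ is a convex combination of vectors $u_a-u_b$, with $a,b$ in the cluster formed at step $m$.*

*(ii) The vector $y_m$, extended by zero at node $0$, is constant on each cluster present before step $m$. Its values differ by at most one.*

*(iii) $\sum_mx_my_m^\top=I$, and $\sum_{m,l}|(x_m)_k(y_m)_l|\le2+\log_2N$ for every $k$.*

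**Proof.** We assign a probability vector $q_A$, supported on $A$, to each cluster $A$ that does not contain $0$. Start with $q_{\{k\}}=u_k$. If step $m$ joins two such clusters $A_1,A_2$ into $A$, with sizes $n_1\le n_2$, put

$$q_A:=\theta q_{A_1}+(1-\theta)q_{A_2},\qquad x_m:=q_{A_1}-q_{A_2},\qquad y_m:=(1-\theta)\mathbf 1_{A_1}-\theta\mathbf 1_{A_2}.$$

The weight $\theta\in[0,1]$ is specified below. If step $m$ joins $A$ to the cluster of $0$, put $x_m:=q_A$ and $y_m:=\mathbf 1_A$. Properties (i) and (ii) are immediate.

Consider the sum of $q_A\mathbf 1_A^\top$ over the current clusters not containing $0$. It starts at $I$, ends at $0$, and decreases by $x_my_m^\top$ at step $m$. This proves the identity in (iii).

For $k\in A$, the steps after the formation of $A$ contribute $(q_A)_kX_A$ to the row sum in (iii), where $X_A$ is determined as follows. If $A$ is next joined to the cluster of $0$, then $X_A=|A|$. If $A$ is formed from $A_1,A_2$, then

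$$X_{A_1}=\theta X_A+(1-\theta)n_1+\theta n_2,\qquad X_{A_2}=(1-\theta)X_A+(1-\theta)n_1+\theta n_2.$$

We prove by downward induction that

$$X_A\le|A|\big(2+\log_2(N/|A|)\big). \tag{8}$$

For singletons this is the required bound. It holds trivially when $X_A=|A|$.

For the inductive step, let $n:=|A|$, $b:=2+\log_2(N/n)\ge2$, $p:=n_1/n$, and $t:=1-2p\in[0,1)$. Define

$$U:=p\,(-\log_2(1-t)-t),\qquad W:=(1-p)(\log_2(1+t)-t)\ge0,$$

and choose $\theta:=p+W/(b-t)$. Then

$$(1-\theta)(b-t)=(1-p)(b-\log_2(1+t))>0,$$

so $\theta\in[0,1]$. From $X_A\le nb$ we obtain

$$X_{A_2}/n\le1-p+(1-\theta)(b-t)=(1-p)\big(b-\log_2(1-p)\big),$$

which is (8) for $A_2$. Similarly, $X_{A_1}/n\le p+\theta(b+t)$. This is at most $p(b-\log_2p)$ provided that $W(b+t)\le U(b-t)$, or equivalently

$$2tW\le(b-t)(U-W). \tag{9}$$

To verify (9), let $\beta_j:=1/(2j(2j-1)\ln2)$, so that $\sum_{j\ge1}\beta_j=1$, and let $\alpha:=1-\beta_1$. Expanding the logarithms gives

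$$U-W=t^2-\sum_{j\ge1}\beta_jt^{2j}\ge\alpha t^2(1-t^2).$$

It therefore suffices to show that $f(t):=\alpha t(1-t)(2-t)+t-\log_2(1+t)$ is nonnegative on $[0,1]$. We have $f(0)=f(1)=f'(1)=0$, $f'(0)=3-2/\ln2>0$, and $f^{(4)}>0$. The remainder formula for cubic Hermite interpolation gives $f(t)\ge f'(0)\,t(1-t)^2\ge0$. ∎

**Lemma 3** (*Known network*). *For $r\in(0,\bar r]$ and $\mu\in(0,1)$ there are stable, strictly proper $G,F$ with*

$$G-I=(C_{\rm f}sI+Y)F \tag{10}$$

*and the following property. If (6) holds with $\|i^*\|_{\rm a}\le J_1$ and $\|e^*\|_{\rm a}\le r\mu^5$, then*

$$\|GD\|_{\rm a}\le(3+\log_2N)J_1+c(\mu+r^2)(1+J_1),\qquad \|FD\|_{\rm a}\le cr(1+J_1). \tag{11}$$

**Proof.** For distinct $a,b\in\{0,\dots,N\}$, consider the effective resistance

$$z_{ab}(\omega):=(u_a-u_b)^\top Y(\omega)^{-1}(u_a-u_b).$$

It is continuous, nondecreasing, and unbounded on $\omega\ge0$. Let $\omega_{ab}$ be the least $\omega\ge0$ with $z_{ab}(\omega)\ge r\mu^2$.

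Build a merge sequence by always joining the two clusters that contain a pair with the largest $\omega_{ab}$, among pairs in different clusters. Denote these largest values by $\omega_1\ge\dots\ge\omega_N\ge0$, and take $x_m,y_m$ from Lemma 2.

If $a,b$ lie in different clusters before step $m$, then $z_{ab}(\omega_m)\ge r\mu^2$. A direct conductance never exceeds the effective conductance, so $c_{ab}(\omega_m)\le1/(r\mu^2)$. By (4) and Lemma 2(ii),

$$y_m^\top Y(\omega_m)y_m\le N^2/(r\mu^2). \tag{12}$$

If $\omega_m>0$, any two nodes in the cluster formed at step $m$ are linked by a chain of at most $N$ pairs with $z_{ab}(\omega_m)\le r\mu^2$. The triangle inequality and Lemma 2(i) give

$$x_m^\top Y(\omega_m)^{-1}x_m\le N^2r\mu^2. \tag{13}$$

Define

$$H:=\sum_mx_my_m^\top\frac{s}{s+\omega_m}=I-\sum_{m:\,\omega_m>0}x_my_m^\top\frac{\omega_m}{s+\omega_m}.$$

Lemma 2(iii) gives $\|H\|_1\le3+\log_2N$. Put $r':=r\mu^4$. Lemma 1(ii), together with (12) and (13), yields

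$$\|H(I-S_{r'})\|_1\le c\mu,\qquad\|S_r(I-H)\|_1\le c\mu. \tag{14}$$

Now set

$$G:=\big(H+T_r(I-H)\big)T_{r'},\qquad F:=-\big(r'I+rT_r(I-H)\big)T_{r'}.$$

Identity (10) follows from $r(C_{\rm f}sI+Y)T_r=I-T_r$ and the same relation for $r'$. By (14) and Lemma 1(i),

$$\|G\|_1\le3+\log_2N+c(\mu+r^2),\qquad\|F\|_1\le cr.$$

Lemma 1(iii) gives $\|T_{r'}(D-i^*)\|_{\rm a}\le c\mu$. Hence $\|G(D-i^*)\|_{\rm a}\le c\mu$ and $\|F(D-i^*)\|_{\rm a}\le cr\mu$. These estimates imply (11). ∎

**Lemma 4.** *If $\Gamma$ is a positive definite grounded Laplacian of order $N$, then for every $k$,*

$$\int_0^\infty\sum_l|(\Gamma e^{-t\Gamma})_{kl}|\,dt\le8\ln4N.$$

**Proof.** First consider a finite irreducible continuous-time Markov chain $X$, started at $k$, with transition matrices $P_t$ and reversible distribution $\pi$. Put

$$b(t):=\sum_l|\dot P_t(k,l)|,\qquad V_k:=\int_0^\infty b(t)\,dt<\infty,\qquad\Lambda:=\ln(1/\pi_k).$$

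We show that $V_k\le8\Lambda$.

*Entropy estimate.* Let $g_{ij}$ be $\pi_i$ times the jump rate from $i$ to $j$, and let $\mathcal E(f,f'):=\sum_{i<j}g_{ij}(f_i-f_j)(f'_i-f'_j)$. Put $f_s:=P_s(k,\cdot)/\pi$. The relative entropy decreases from $\Lambda$ to $0$ at rate $\mathcal I(s):=\mathcal E(f_s,\ln f_s)$, so $\int_0^\infty\mathcal I=\Lambda$.

Fix $\vartheta>0$ and $T:=5\vartheta/2$. Choose $\psi$ with values in $[-1,1]$ such that $b(T)=-(\dot P_T\psi)(k)$, and let $\phi_s:=P_{T-s}\psi$. Then $b(T)=\mathcal E(f_s,\phi_s)$ for $0\le s\le T$. The variance $v(s)$ of the martingale $\phi_s(X_s)$ satisfies $v(0)=0$ and

$$v'(s)=\sum_{i<j}g_{ij}\,(f_s(i)+f_s(j))\,(\phi_s(i)-\phi_s(j))^2.$$

Cauchy–Schwarz and the inequality $(x-y)^2\le\frac12(x+y)(x-y)\ln(x/y)$ give $b(T)^2\le\frac12v'(s)\mathcal I(s)$. Take square roots, multiply by $s$, integrate over $[0,\vartheta]$, and apply Cauchy–Schwarz again. This yields

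$$(\vartheta\,b(T))^2\le v(\vartheta)\,\Phi(\vartheta),\qquad\Phi(\vartheta):=\frac2{\vartheta^2}\int_0^\vartheta s^2\mathcal I(s)\,ds. \tag{15}$$

*Variance estimate.* Let $\tau$ be the first time in $[\vartheta,\infty)$ at which $X=k$, and put $A(\vartheta):=\int_{\vartheta/2}^{3\vartheta/2}b$. On the event $\tau\le2\vartheta$, the value $\phi_\tau(X_\tau)=(P_{T-\tau}\psi)(k)$ lies in a fixed subinterval of $[-1,1]$ of length at most $\min\{2,A(\vartheta)\}$. Center the martingale at the midpoint of this interval and stop it at $\min\{\tau,2\vartheta\}$. Optional stopping gives

$$v(\vartheta)\le\tfrac12A(\vartheta)+4\Pr(\tau>2\vartheta). \tag{16}$$

Let $h(t):=t^{-1}\int_0^tP_s(k,k)\,ds$. By the spectral theorem, $h$ decreases from $1$ to $\pi_k$. The strong Markov property gives $\int_\vartheta^{2\vartheta}P_s(k,k)\,ds\le\Pr(\tau\le2\vartheta)\,\vartheta h(\vartheta)$. Therefore

$$\Pr(\tau>2\vartheta)\le2\Big(1-\frac{h(2\vartheta)}{h(\vartheta)}\Big)\le2\ln\frac{h(\vartheta)}{h(2\vartheta)}. \tag{17}$$

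*Integration over time scales.* Against $d\vartheta/\vartheta$, the functions $\Phi$, $A$, and $\ln(h(\vartheta)/h(2\vartheta))$ have integrals $\Lambda$, $V_k\ln3$, and $\Lambda\ln2$, respectively. Thus (15)–(17) and Cauchy–Schwarz imply

$$V_k^2\le\tfrac{25}4\Lambda\big(\tfrac12V_k\ln3+8\Lambda\ln2\big)\le3.44\,\Lambda V_k+34.7\,\Lambda^2.$$

This forces $V_k\le8\Lambda$.

*Grounding.* Use the conductances of $\Gamma$ on $\{0,\dots,N\}$. Give node $0$ mass $N$ and every other node mass $1$. Let each jump rate be the conductance divided by the mass of the departure node. Then $\pi_0=1/2$ and $\pi_k=1/(2N)$. If $\nu$ is the law of the hitting time of $0$ from $k$, then for $l\ge1$,

$$(e^{-t\Gamma})_{kl}=P_t(k,l)-\int_0^tP_{t-s}(0,l)\,\nu(ds).$$

Since $P_0(0,l)=0$, differentiation shows that the required integral is at most $V_k+V_0\le8\ln2N+8\ln2$. ∎

### B. Proof of Theorem 1

Let $n:=\lfloor\log_2N\rfloor$. Connect each inverter beyond the first $2^n$ to the neutral by its own branch, with the common $R/L$ ratio, and give it zero demand. We may then assume that $N=2^n$. Choose $J',\eta>0$ with

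$$J'+\eta\le J,\qquad(n+2)J'\ge I_{\max}+2\eta.$$

*The network.* Take the path $0,1,\dots,N$. Call $\{1,\dots,N\}$ the block of level $0$, and call the two halves of a block of level $m-1$ blocks of level $m$. Branch $(0,1)$ has inverse inductance $\gamma_0$. Each branch joining the halves of a block of level $m-1$ has inverse inductance $\gamma_m$. All branches have $R/L=\rho$. Set

$$\gamma_m:=M/\tau_m,\qquad\rho:=1/\tau_0,$$

where $M$ and $\tau_0\ge\dots\ge\tau_{n+1}\ge1$ are chosen below. With $\Gamma:=BB^\top$, equation (5) gives $\dot w=-\rho w+\Gamma e$.

Since the network is a tree, $B$ is invertible. Any bounded $D$ with bounded derivative is thus produced, without anticipation, by bounded branch sources: take $\xi^0=B^{-1}(D-C_{\rm f}\dot v^{\rm r})$ and solve (3) for $d$.

*The disturbance.* The demand consists of infinitely many consecutive episodes. For an episode starting at $s_0$, define $t_m:=s_m+\tau_m$ and $s_{m+1}:=t_m+1$. The episode ends at $t_{n+1}+\tau_0$.

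At time $t_0$, choose $\lambda\in\{-1,1\}$ with $\lambda\operatorname{Re}\sum_kw_k(t_0)\ge0$. Write

$$W(A,t):=\lambda\operatorname{Re}\sum_{k\in A}w_k(t),\qquad A_0:=\{1,\dots,N\}.$$

At time $t_m$, for $1\le m\le n$, let $A_m$ be a half of $A_{m-1}$ that maximizes $W(\cdot,t_m)$. Put $p_0:=\mathbf 1_{A_0}$ and $p_m:=\mathbf 1_{A_m}-\mathbf 1_{A_{m-1}\setminus A_m}$.

Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. During the episode, set

$$\psi(t):=\lambda J'\Big(1-\varphi\Big(\frac{t-t_{n+1}}{\tau_0}\Big)\Big),\qquad D(t):=\psi(t)\Big[\sum_{m=0}^np_m\varphi(t-t_m)+\mathbf 1_{A_n}\varphi(t-t_n)\Big].$$

Up to time $t_m$, the demand depends only on earlier choices. Since the controller is nonanticipating, this recursion defines one smooth signal $D$ on $[0,\infty)$. Both $D$ and $\dot D$ are bounded.

*The witness.* In each episode, define

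$$w^*:=-\psi(t)\sum_{m=0}^np_m\varphi\Big(\frac{t-s_m}{\tau_m}\Big),\qquad e^*:=\Gamma^{-1}(\dot w^*+\rho w^*),\qquad i^*:=D+w^*+C_{\rm f}\dot e^*.$$

These signals are smooth across episodes and solve (5).

On $[s_m,s_{m+1}]$, the terms of $D+w^*$ with index below $m$ cancel, and those with index above $m$ vanish. The remaining term is $-\psi p_m$ times a number in $[0,1]$. On $[t_n,s_{n+1}]$, the extra term in $D$ changes the entry on $A_n$ to $\psi\,(2\varphi(t-t_n)-1)$. After $s_{n+1}$, the sum equals $\psi\mathbf 1_{A_n}$. Thus $\|D+w^*\|\le J'$ at all times.

For $m\ge1$, the injection $p_m$ sums to zero. It drives current only through branches inside $A_{m-1}$, whose weights are at least $\gamma_m$, and each of them carries at most $N$. Hence $\|\Gamma^{-1}p_m\|\le N^2/\gamma_m=N^2\tau_m/M$. The same bound holds for $m=0$, because all weights are at least $\gamma_0$.

The first two derivatives of the coefficient of $p_m$ in $w^*$ are $O(1/\tau_m)$, and $\rho\le1/\tau_m$. It follows that $\|e^*\|,\|\dot e^*\|\le c'/M$, where $c'$ depends only on $N,J,\varphi$. Fix $M$ so large that

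$$\|e^*\|\le\delta,\qquad C_{\rm f}\|\dot e^*\|\le\min\{\delta,\eta\}.$$

The scenario is then $(J,\delta)$-feasible.

Next choose $\tau_{n+1}>\max\{1,2C_{\rm f}\varepsilon/\eta\}$. Choose $\tau_n,\dots,\tau_0$ successively so large that

$$\tau_m\ge\tau_{m+1},\qquad2\gamma_m\le1/L_0,\qquad4\varepsilon\gamma_m(1+\tau_{m+1})\le\frac{\eta}{n+1}. \tag{18}$$

The resulting network is admissible and does not depend on the controller.

*Failure in every episode.* Suppose that $\|e(t)\|\le\varepsilon$ throughout an episode. At most two branches leave $A_m$, each of weight at most $\gamma_m$. Hence

$$\dot W(A_m,t)\ge-\rho W(A_m,t)-4\varepsilon\gamma_m.$$

Also $W(A_0,t_0)\ge0$ and $W(A_m,t_m)\ge\frac12W(A_{m-1},t_m)$. Induction using (18) gives

$$W(A_m,t)\ge-\frac{m+1}{n+1}\,\eta,\qquad t\in[t_m,t_{m+1}],\quad0\le m\le n.$$

Now $A_n=\{k\}$ for some $k$, and $D_k=\lambda(n+2)J'$ on $[s_{n+1},t_{n+1}]$. On that interval, (5) yields

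$$C_{\rm f}\,\lambda\operatorname{Re}\dot e_k\le I_{\max}-(n+2)J'+\eta\le-\eta.$$

Thus $\operatorname{Re}e_k$ changes by more than $2\varepsilon$, a contradiction. The error exceeds $\varepsilon$ in every episode, which proves (a).

*Measurement errors.* The pair $(e-e^*,w-w^*)$ solves (5) with the same initial state, the same terminal current, and demand $i^*$. This demand has norm at most $J$. Add the errors $e^*$ and $-C_{\rm f}\dot e^*$ to the measurements of $v_{\rm c}$ and $i_{\rm g}$, respectively. The controller then receives exactly the measurements of part (a), so it produces the same current. The true voltage error satisfies $\|e-e^*\|_{\rm a}\ge\varepsilon-\delta$, which proves (b). ∎

### C. Proof of Theorem 2

Choose $J_1>J$ with $(3+\log_2N)J_1<I_{\max}$. With $c$ from (11), set

$$r:=\frac{\varepsilon}{2c(1+J_1)},\qquad K:=\frac{2c(1+J_1)}{\mu^5},$$

so that $\varepsilon/K=r\mu^5$. Fix $\mu$ and $\varepsilon_0$ so small that, for $\varepsilon\le\varepsilon_0$, we have $r\le\bar r$ and the first bound in (11) is below $I_{\max}$. The second bound equals $\varepsilon/2$.

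*The controller.* Since $L^1$ is separable, the admissible admittances have a countable subset that is dense in $\|\cdot\|_1$. List it as $Y_1,Y_2,\dots$, with every member repeated infinitely often. To each member assign one pair $G,F$ from Lemma 3, and write $G_j$ for the matrix assigned to $Y_j$.

Stage $j$ starts at time $t_j$, with $t_1=0$. From the measurements recorded since time zero, the controller forms

$$D_j:=i_{\rm g}+C_{\rm f}\dot v^{\rm r}-Y_je.$$

It imposes

$$i_{\rm t}(t)=(1-\beta(t))\,i_{\rm t}(t_j)+\beta(t)\operatorname{sat}\big((G_jD_j)(t)\big),\qquad\beta(t):=\min\{t-t_j,1\},$$

where $\operatorname{sat}$ projects each entry onto the disk of radius $I_{\max}$. The stage ends at the first $t\ge t_j+j$ with $\|e(t)\|\ge\varepsilon$, if there is one.

Since $G_j$ is strictly proper, each stage is a finite-dimensional Lipschitz system without algebraic loops. Every stage lasts at least one time unit, so the solution is unique and global. The current is locally Lipschitz, and it is safe by convexity of the disk. Stability of (5) then shows that $e$ is bounded.

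*Switching stops.* If some stage never ends, the conclusion holds. Suppose instead that all stages end. Choose a model $\hat Y$ in the list with

$$\|Y-\hat Y\|_1\,\|e-e^*\|_{\rm a}\le J_1-J,$$

and let $\hat D,\hat G,\hat F$ be the associated signal and matrices. Since $w=Ye+o(1)$, relation (6) gives

$$\hat D=D+w-\hat Ye=\big[i^*+(Y-\hat Y)(e-e^*)\big]-C_{\rm f}\dot e^*-\hat Ye^*+o(1).$$

This is (6) for the model $\hat Y$, with a current of asymptotic norm at most $J_1$. Lemma 3 yields

$$\|\hat G\hat D\|_{\rm a}<I_{\max},\qquad\|\hat F\hat D\|_{\rm a}\le\varepsilon/2.$$

By the definition of $\hat D$, the actual error obeys $C_{\rm f}\dot e+\hat Ye=i_{\rm t}-\hat D$. With the stable matrix $\hat Z:=(C_{\rm f}sI+\hat Y)^{-1}$, identity (10) gives

$$e=\hat F\hat D+\hat Z\big(i_{\rm t}-\hat G\hat D\big)+o(1). \tag{19}$$

The signal $i_{\rm t}-\hat G\hat D$ is bounded. It vanishes on $[t_j+1,t_{j+1}]$ for every sufficiently late stage $j$ that uses $\hat Y$. This interval has length at least $j-1$, and the impulse response of $\hat Z$ is integrable. Along these stages, the middle term of (19), evaluated at $t_{j+1}$, therefore tends to zero. Hence $\|e(t_{j+1})\|<\varepsilon$ for some $j$, which contradicts the switching rule. ∎

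### D. Proof of Theorem 3

*Safety and boundedness.* Let $\zeta:=a+e/r$. Substituting (7) into (2) gives $\dot\zeta=-K_{\rm CC}\zeta$, and $i_{\rm t}=\sigma(\zeta-e/r)$ entrywise. In the coordinates $(\zeta,e,\chi)$ the closed loop is globally Lipschitz, so it has a unique global solution. The range of $\sigma$ gives $\|i_{\rm t}\|<I_{\max}$. Stability of (5) bounds $e$ and $\chi$, and hence $a$. This proves (a).

*Peak error.* Lemma 1 gives $\|S_r\|_1\le N+1$. If all branches have ratio $\rho$, then $Y=\Gamma/(s+\rho)$ for a positive definite grounded Laplacian $\Gamma$. The impulse response of $I-S_r$ is then $e^{-\rho t}r\Gamma e^{-tr\Gamma}$, and Lemma 4 gives $\|S_r\|_1\le1+8\ln4N$. In both cases $\|S_r\|_1\le\kappa$.

The signals $i^0:=T_rD$ and $e^0:=-ri^0$ solve (5) from the zero state, with some network state $\chi^0$. By Lemma 1,

$$\|i^0\|_{\rm a}\le(\kappa+cr^2)J+c/K<I_0$$

for suitable $r_0$ and $K$. Hence $i^0=\sigma(-e^0/r)$ for all large $t$.

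Let $\tilde e:=e-e^0$, $\tilde\chi:=\chi-\chi^0$, and $E:=\frac12(C_{\rm f}\tilde e^{\mathsf H}\tilde e+\tilde\chi^{\mathsf H}\tilde\chi)$. Then

$$\dot E=\operatorname{Re}\big[\tilde e^{\mathsf H}(i_{\rm t}-i^0)\big]-\tilde\chi^{\mathsf H}R\tilde\chi. \tag{20}$$

The map $\sigma$ is Lipschitz and is strongly monotone on bounded sets. All signals are bounded, so $\dot E\le-c_1E+c_2\|\zeta\|$ for large $t$, with constants $c_1,c_2>0$. Therefore $e-e^0\to0$ and $i_{\rm t}-i^0\to0$, which proves (b).

*Average error.* Identity (20) also holds with the witness in place of $(e^0,\chi^0,i^0)$. Since $x\varsigma(x)\ge I_0x-I_0^2/4$ and $e=-ra+o(1)$,

$$\operatorname{Re}(\bar e_ki_{{\rm t},k})\le-I_0|e_k|+rI_0^2/4+o(1).$$

The energy of the difference from the witness thus satisfies

$$\dot E\le\sum_k\Big[-(I_0-J)|e_k|+(I_{\max}+J)\delta+rI_0^2/4\Big]+o(1).$$

Integrating and using $E\ge0$ proves (c). ∎

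## VI. Conclusions

For $N$ identical inverters on RL networks with a minimum coupling inductance, a network-independent guarantee of assignable peak voltage error requires an overcurrent ratio of $\log_2N+O(1)$. The lower bound holds for all causal controllers (Theorem 1). The upper bound is attained by a centralized controller that has no network model (Theorem 2). A decentralized law attains the exact threshold for one or two inverters, and the optimal order when the $R/L$ ratios agree (Theorem 3).

The two sides of (1) differ by less than two, and the exact threshold for $N\ge3$ remains open. The optimal decentralized rating for unequal $R/L$ ratios and the effect of a terminal-voltage limit are also not determined here.

## References

[1] B. Rathnayake and S. Geng, "Grid-forming control with assignable voltage regulation guarantees and safety-critical current limiting," arXiv:2603.02975, 2026.

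[2] N. Baeckeland, D. Chatterjee, M. Lu, B. Johnson, and G.-S. Seo, "Overcurrent limiting in grid-forming inverters: A comprehensive review and discussion," *IEEE Trans. Power Electron.*, 2024.

[3] A. D. Paquette and D. M. Divan, "Virtual impedance current limiting for inverters in microgrids with synchronous generators," *IEEE Trans. Ind. Appl.*, 2015.

[4] T. Joswig-Jones and B. Zhang, "Safe control of grid-interfacing inverters with current magnitude limits," arXiv:2409.13890, 2024.

[5] D. Groß, "Constraint-aware grid-forming control for current limiting," arXiv:2512.00644, 2025.

[6] M. A. Desai, X. He, L. Huang, and F. Dörfler, "Saturation-informed current-limiting control for grid-forming converters," arXiv:2404.07682, 2024.

[7] W. Zhou and Y. Gu, "An energy-based framework for transient stability of grid-forming converter networks with current limiting," arXiv:2609.36978, 2026.

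[8] Y. Guo et al., "Global optimality of inverter dynamic voltage support," arXiv:2106.16096, 2021.

[9] L. Streitmatter, T. Joswig-Jones, and B. Zhang, "Convexity and optimal online control of grid-interfacing converters with current limits," arXiv:2603.17135, 2026.

[10] D. Tabas and B. Zhang, "Optimal $L_\infty$ frequency control in microgrids considering actuator saturation," arXiv:1910.03720, 2019.

[11] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[12] Y. Azar, J. Naor, and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, 1995.

[13] C. Lenzen, T. Locher, and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, 2010.

[14] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, 1985.

[15] J. C. Willems, "Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates," *Arch. Ration. Mech. Anal.*, 1972.

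[16] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822, 2014.

[17] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, 2015.

[18] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, "A tight bound on localization of electrical flows," preprint, 2026.

[19] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, 2013.
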